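# A NEARLY QUADRATIC LOWER BOUND FOR BI-LIPSCHITZ GRADIENT EQUATIONS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Luenberger's method of conjugate residuals [1] solves

$$Ax=b, \tag{1.1}$$

with $A$ symmetric and nonsingular but possibly indefinite, using one multiplication by $A$ per step. Suppose that the moduli of the eigenvalues lie in $[\mu,L]$, and put $\kappa=L/\mu$. The method reduces the residual by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps [2], and in high dimension this order cannot be improved [3], [4].

The purpose of [1], however, was nonlinear. The Lagrange conditions of a constrained minimization problem have the form

$$F(x)=0, \tag{1.2}$$

where $F$ is a gradient and the solution is a saddle point. Three extensions of the method to (1.2) are proposed there without analysis. This raises the question whether any extension can retain the speed of the linear method.

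The nonlinear counterpart of the eigenvalue assumption is

$$\mu\|x-\tilde x\|\le\|F(x)-F(\tilde x)\|\le L\|x-\tilde x\|\qquad\text{for all }x,\tilde x\in E^n. \tag{1.3}$$

Let $\mathcal F_n(\mu,L)$ be the class of differentiable functions $f$ on Euclidean space $E^n$ whose gradient $F$ satisfies (1.3). Such an $F$ is a homeomorphism of $E^n$, so (1.2) has exactly one solution $x^*$. For $f\in C^2$, condition (1.3) says that all eigenvalues of $F'(x)$ have moduli in $[\mu,L]$ at every $x$ [8, § 2.1].

In two special cases nonlinearity costs nothing. If $f$ is convex, Nesterov's method has the order $\sqrt\kappa\log(1/\varepsilon)$ of conjugate gradients [5]. If $f$ is $\mu$-strongly convex in one known group of variables and $\mu$-strongly concave in the rest, the extragradient method has the order $\kappa\log(1/\varepsilon)$ [6]. Without such structure, globally convergent methods go back to [7]. Su, Zhang and Zhao [8], [9] recently proved that

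$$O(\kappa^2\log(1/\varepsilon)) \tag{1.4}$$

evaluations of $F$ suffice for every $f\in\mathcal F_n(\mu,L)$, independently of $n$. We know of no published lower bound for this class, on the whole space, beyond the one inherited from (1.1).

In this paper we show that (1.4) is optimal up to a factor $\log\kappa$. For large $\kappa$ and small $\varepsilon$, a method that works in all dimensions needs in the worst case at least a constant times

$$\frac{\kappa^2}{\log\kappa}\,\log\frac1\varepsilon \tag{1.5}$$

evaluations. This holds even if the method is randomized and each evaluation returns $f$ together with all its derivatives that exist. The examples have Lipschitz gradients, as (1.3) requires, but are not claimed to be of class $C^2$.

The closest lower bounds concern other problems. Yue, Fang and Lin [10] rule out acceleration under the Polyak–Łojasiewicz inequality. The merit function of [8] satisfies that inequality, but their result leaves open a better use of (1.3). Yudin and Gasnikov [11] treat Gauss–Newton methods for general systems in terms of a Lipschitz constant of the Jacobian. The exponential lower bound in [8] applies when evaluations are confined to a given domain.

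Several of our devices are borrowed. These are functions that disclose one coordinate per evaluation [5], [12], the hiding of coordinates in random directions [12], [13], and the insertion of one chain into the links of another [14]. The main new element is a function that we call a lock, constructed in §§ 2 and 3. It takes about $\kappa/\log\kappa$ evaluations to open, and arbitrarily many locks can be placed in a chain without spoiling its condition number (§ 4). A method must open about $\kappa$ of them to reduce the error by a fixed factor, which gives (1.5) in § 5.

**2. A family of sublinear functionals.** We write $c_+=\max(c,0)$ and $c_-=\max(-c,0)$. Inequalities between vectors are componentwise.

Fix an integer $N\ge1$, and put $R^2=N(1+\log N)$ and $t_j=(j-1)/N$ for $1\le j\le N+1$. For $0\le t\le1$ and $1\le j\le N$ let

$$a_j(t)=\Big(\frac1N+(t-t_j)_+\Big)^{-1/2},\qquad \alpha_j(t)=e^{-t}a_j(t),\qquad z_j(t)=\int_{t_j}^t\alpha_j(u)\,du .$$

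One may think of $z_j(t)$ as the position of a wall that passes the origin at time $t_j$ and then slows down. We have $2^{-1/2}\le a_j\le\sqrt N$, and summing a harmonic series gives

$$\sum_{j:\,t_j\le t}a_j(t)^2\le R^2. \tag{2.1}$$

DEFINITION. Let $\mathcal C$ be the cone of points $p=(d,q)\in E^1\times E^N$ with $q\ge0$. On $\mathcal C$ put

$$G_t(q)=e^{-t}\max\{(v,q):\ 0\le v\le a(t),\ \|v\|\le R\},$$

$$\sigma_t(q)=\int_t^1G_u(q)\,du-(z(1),q),\qquad T_t(p)=(7+t)d+\sigma_t(q).$$

These functionals are convex and positively homogeneous. The functional $G_t(q)$ is nondecreasing and $R$-Lipschitz in $q$. It is Lipschitz in $t$, and $e^tG_t(q)$ is nonincreasing in $t$. We denote by $\Pi_kq$ the vector obtained from $q$ by setting the coordinates beyond the $k$th to zero. Throughout, $\eta=10^{-5}$.

THEOREM 1. *The following hold for $0\le t\le1$ and $p=(d,q)\in\mathcal C$:*

(a) $\sum_{t_j\le t}\alpha_j(t)q_j\le G_t(q)\le(\alpha(t),q)$. *In particular, $G_1$ is linear and $G_t(q)\ge\|q\|/4$.*

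(b) $z_j(t)\le2$ *and* $-6G_t(q)\le\sigma_t(q)\le G_t(q)$.

(c) $\alpha_j(t)^2\ge1/15$, *and $t\ge t_{j+1}$ implies* $z_j(t)\alpha_j(t)\ge1/15$.

(d) *If $0\le k\le N$ and $t\le t_{k+1}$, then* $\sigma_t(\Pi_kq)\le\sigma_t(q)$.

(e) *Suppose $d=G_t(q)>0$. There is a vector $\hat e$ such that $p+\delta\hat e\in\mathcal C$ and $T_t(p+\delta\hat e)\le T_t(p)$ for all small $\delta$ of either sign. Moreover, for every small $s\ne0$ with $0\le t+s\le1$ there is a point $p_s\in\mathcal C$ of the form $p+\delta\hat e$ such that*

$$\tfrac12T_{t+s}(p_s)_+^2<\tfrac12T_t(p)_+^2-\eta\|p_s-p\|^2. \tag{2.2}$$

*Proof.* Part (a) follows from (2.1), together with $G_t\ge G_1$ and $\alpha_j(1)\ge1/4$.

To prove (b) and (c), let $t\ge t_j$ and $w=1/N+t-t_j$. Then $a_j(t)=w^{-1/2}$ and

$$2e^{-t}\big(\sqrt w-N^{-1/2}\big)\le z_j(t)\le2\big(\sqrt w-N^{-1/2}\big).$$

The right side is at most $2$ and also at most $2a_j(t)$, since $w-1/N\le1$. Hence $z(1)\le6\alpha(1)$, and (b) follows from (a). If $t\ge t_{j+1}$, then $w\ge2/N$, so $z_j\alpha_j\ge(2-\sqrt2)e^{-2}>1/15$. At all times $\alpha_j^2\ge e^{-2}/2>1/15$.

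To prove (d), note that $G_u(q)-G_u(\Pi_kq)$ is always nonnegative. For $u\ge t_{k+1}$ it is, by (a), at least the sum of $\alpha_j(u)q_j$ over those $j>k$ with $t_j\le u$. Its integral over $[t,1]$ is therefore at least $\sum_{j>k}z_j(1)q_j$, as required.

To prove (e) we use the multipliers of the maximization defining $G$. For all $r\ge0$ and $q'\ge0$,

$$e^uG_u(q')\le(a(u),r)+R\|q'-r\|. \tag{2.3}$$

Put

$$\lambda(u)=\inf\Big\{\lambda>0:\ \sum_j\min(a_j(u),q_j/\lambda)^2\le R^2\Big\},\qquad r(u)=(q-\lambda(u)a(u))_+ .$$

Equality holds in (2.3) for $q'=q$, $r=r(u)$. Indeed, if $\lambda(u)>0$, the vector $v=\min(a(u),q/\lambda(u))$ has norm $R$ and attains the bound. If $\lambda(u)=0$, the bound is attained by the restriction of $a(u)$ to the support of $q$. The function $\lambda(u)$ is nonincreasing. It is right continuous, because strict violation of its defining inequality persists under small changes of $u$. Thus $r(u)$ is nondecreasing and right continuous.

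Let $\bar r(u)=r(\max(u,t))$ and

$$\bar G_u=e^{-u}\big[(a(u),\bar r(u))+R\|q-\bar r(u)\|\big].$$

Then $\bar G_u\ge G_u(q)$, with equality for $u\ge t$. Furthermore,

$$|e^u\bar G_u-e^td|\le\sum_j|a_j(u)-a_j(t)|\,\bar r_j(u). \tag{2.4}$$

For $u<t$ this is immediate. For $u>t$ it follows from $e^uG_u(q)\le e^td$ and from (2.3) at time $t$ with $r=r(u)$.

Let $J$ be the set of $j$ with $t_j\le t$ and $r_j(t)>0$. Let $A$ be the largest $a_j(t)$ with $j\in J$, or $A=0$ if $J$ is empty, and put $\Omega=1+A^2$. If $t_j>t$, then $a_j$ is constant near $t$. Otherwise its one-sided derivatives have modulus at most $a_j^3/2$. Since $\bar r(u)\to r(t)$ as $u\to t$, and $(a(t),r(t))\le e^td$, (2.4) gives $|\bar G_u-d|\le|u-t|(\Omega d+o(1))$. Hence

$$I(s):=\int_t^{t+s}(d-\bar G_u)\,du\le\tfrac12\Omega ds^2+o(s^2). \tag{2.5}$$

Write $T=T_t(p)$. By (a) and (b), $T\ge d$ and $\|p\|\le5d$. There are two cases.

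*Case 1. $J$ is not empty.* Choose $j\in J$ with $a_j(t)=A$, and let $e_j$ be the unit vector of the coordinate $q_j$. For $|\delta|\le r_j(t)$ we may take $r=\bar r(u)+\delta e_j$ in (2.3). This gives $G_u(q+\delta e_j)\le\bar G_u+\delta\alpha_j(u)$ for every $u$, and on integration

$$T_{t+s}(p+\delta e_j)\le T+I(s)-\delta z_j(t+s). \tag{2.6}$$

*Case 2. $J$ is empty.* Put $j=0$, $e_0=(-1,0)$, $z_0(u)=7+u$ and $\alpha_0=1$. Then (2.6) again holds.

In both cases $z_j'=\alpha_j$, $0\le z_j(t)\le8$, and $\alpha_j(t)^2\ge\Omega/25$; in Case 1 the last inequality uses $A^2\ge1/2$. Let $\hat e=e_j+z_j(t)p/T$, so that $\|\hat e\|\le41$. For small $\delta$ we have $p+\delta\hat e\in\mathcal C$, and by (2.6) and homogeneity

$$T_{t+s}(p+\delta\hat e)\le\big(1+\delta z_j(t)/T\big)\big(T+I(s)\big)-\delta z_j(t+s).$$

For $s=0$ the right side equals $T$, which is the first assertion.

Now put $h=\Omega d/\alpha_j(t)$ and $p_s=p+hs\hat e$. By (2.5), $T_{t+s}(p_s)\le T-\frac12\Omega ds^2+o(s^2)$. Since $T\ge d$,

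$$\tfrac12T_{t+s}(p_s)_+^2\le\tfrac12T^2-\tfrac12\Omega d^2s^2+o(s^2).$$

On the other hand $\eta\|p_s-p\|^2\le\eta\cdot41^2\cdot25\,\Omega d^2s^2<0.43\,\Omega d^2s^2$. This gives (2.2). ∎

**3. The lock.** The lock is a function of a scalar $\tau$ and a vector $y\in E^N$. The symbol $\Delta$ denotes the difference between the values of a quantity at two arbitrary points.

THEOREM 2. *For every $N\ge1$ there is a differentiable function $W(\tau,y)$ whose gradient $(d,q)=(\partial_\tau W,\nabla_yW)$ has the following properties:*

(a) *It is Lipschitz with constant $L_0=5\cdot10^8$.*

(b) $\Delta d\,\Delta\tau+(\Delta q,\Delta y)\ge-\frac18(\Delta d)^2-580R^2\|\Delta q\|^2$.

(c) *If $y_k\ge0$ for some $k$, then $d\ge0$ and $\tau+d/4\ge0$.*

(d) *If $1\le k\le N$ and $y_j\le-32N(y_k)_-$ for all $j>k$, then $q_j=0$ for all $j>k$.*

(e) *If $\tau\le0$ and $y\le0$, then $q=0$ and $d=-c_0\tau$, where $c_0=4900/(79-\eta)$.*

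Part (b) is a weighted form of cohypomonotonicity [15].

*Proof.* For real $\gamma$, let $t$ be the point of $[0,1]$ nearest to $\gamma$ and let $m=\gamma-t$. For $p=(d,q)\in\mathcal C$ put

$$M(p,\gamma)=\tfrac12T_t(p)_+^2+m\,(d-G_t(q))+\frac{m^2}{256},\qquad Z(p,\gamma)=d-G_t(q)+\frac m{128}.$$

The function $M$ is convex in $p$, because $m>0$ occurs only for $t=1$, where $G_t$ is linear. The function $Z$ is nondecreasing in $\gamma$. For $\gamma\ne0,1$,

$$\partial_\gamma M=\omega Z,\qquad \omega=T_t(p)_+\ \text{ if }0<\gamma<1,\qquad\omega=1\ \text{ otherwise}. \tag{3.1}$$

For $x=(\tau,y)$ define

$$\varphi(x,\gamma)=\max_{p\in\mathcal C}\Big\{(x,p)-M(p,\gamma)-\frac\eta2\|p\|^2\Big\},\qquad W_0(x)=\min_\gamma\varphi(x,\gamma). \tag{3.2}$$

We study $W_0$ and rescale it at the end.

The maximizer $p=p(x,\gamma)$ is unique and continuous in $(x,\gamma)$. It is characterized by the fact that $x'=x-\eta p$ is a subgradient at $p$ of $M(\cdot,\gamma)$ on $\mathcal C$. In particular,

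$$\tau-\eta d=(7+t)T_t(p)_++m. \tag{3.3}$$

The function $\varphi(\cdot,\gamma)$ is convex, and its gradient $p(\cdot,\gamma)$ is $\eta^{-1}$-Lipschitz. By the envelope theorem, $\partial_\gamma\varphi=-\omega Z$ for $\gamma\ne0,1$, with the right side evaluated at $p(x,\gamma)$. The trial point $p=(-m/64,0)$ gives

$$\varphi(x,\gamma)\ge\frac{m^2}{300}-\frac{|\tau m|}{64}\ge-\tau^2. \tag{3.4}$$

Thus the minimum in (3.2) is attained, at values of $\gamma$ that are locally bounded in $x$.

Call $\gamma$ a *root* for $x$ if $Z(p(x,\gamma),\gamma)=0$. We first show that if $\gamma$ is a root and $p=p(x,\gamma)\ne0$, then for each small $s\ne0$ some $\tilde p\in\mathcal C$ satisfies

$$M(\tilde p,\gamma+s)<M(p,\gamma)+(x',\tilde p-p)-\eta\|\tilde p-p\|^2. \tag{3.5}$$

Suppose that $\gamma$ and $\gamma+s$ both lie in $[0,1]$. Then $d=G_t(q)>0$, and Theorem 1(e) applies. Its first assertion and the subgradient inequality give $(x',\hat e)=0$, so (3.5) is (2.2). Otherwise $\gamma$ and $\gamma+s$ are both $\le0$ or both $\ge1$, and we take $\tilde p=p-(s/64,0)$. Using (3.3) and $Z=0$ we obtain

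$$M(\tilde p,\gamma+s)\le M(p,\gamma)+(x',\tilde p-p)+s^2\Big(\frac1{128}-\frac1{64}+\frac1{256}\Big),$$

which again gives (3.5).

Use $\tilde p$ as a trial point in (3.2) and complete the square. For all $\tilde x$ and all small $s\ne0$ this yields

$$\varphi(\tilde x,\gamma+s)>\varphi(x,\gamma)+(p,\tilde x-x)-\frac1{2\eta}\|\tilde x-x\|^2. \tag{3.6}$$

For $s=0$ the weak inequality holds by convexity.

To prove (a), let $\mathcal N=\{x:\tau=0,\ y\le0\}$. A root with $p=0$ must lie in $[0,1]$. There $M$ is homogeneous of degree two in $p$, so $p(x,\gamma)=0$ holds exactly when $x\in\mathcal N$.

Suppose $x\notin\mathcal N$. By (3.4), the continuous function $\chi(\gamma)=Z(p(x,\gamma),\gamma)$ takes positive values arbitrarily far to the left and negative values arbitrarily far to the right. Hence a root exists. By (3.6), each root is a strict local minimizer of $\varphi(x,\cdot)$.

If there were two roots, there would be an interval with roots as endpoints in whose interior $\chi$ vanishes either identically or nowhere. On this interval $\varphi$ would be monotone, so the two endpoints could not both be strict local minimizers. Thus the root $\gamma$ is unique, and the sign of $\chi$ shows that it is the only global minimizer. The minimizers for $\tilde x$ consequently tend to $\gamma$ as $\tilde x\to x$. From (3.6) and $W_0\le\varphi(\cdot,\gamma)$ we conclude that, for $\tilde x$ near $x$,

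$$|W_0(\tilde x)-W_0(x)-(p,\tilde x-x)|\le\frac1{2\eta}\|\tilde x-x\|^2. \tag{3.7}$$

If $x\in\mathcal N$, we select the root $\gamma=0$, for which $p=0$. Then $W_0(x)=0$, and (3.7) follows from (3.4) and $W_0\le\varphi(\cdot,0)$.

In all cases, therefore, $\nabla W_0(x)=p(x,\gamma)$ at the selected root. By (3.7), the two continuous functions $\|x\|^2/(2\eta)\pm W_0$ have a local supporting affine function at every point, so both are convex. Hence $\nabla W_0$ is $\eta^{-1}$-Lipschitz.

To prove (b), consider two points $x,\tilde x$ with roots $\gamma,\tilde\gamma$ and gradients $p,\tilde p$. Adding the two subgradient inequalities gives

$$-(\Delta x,\Delta p)\le[M(p,\tilde\gamma)-M(p,\gamma)]+[M(\tilde p,\gamma)-M(\tilde p,\tilde\gamma)]. \tag{3.8}$$

Put $\xi=|\Delta d|+R\|\Delta q\|$. Since $Z(\tilde p,\tilde\gamma)=0$, we have $|Z(p,\tilde\gamma)|\le\xi$. Between $\gamma$ and $\tilde\gamma$ the monotone function $Z(p,\cdot)$ therefore has modulus and total variation at most $\xi$.

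The part of this interval outside $[0,1]$ has length at most $128\xi$. On the part inside, $T_t(p)\le8\xi+9G_t(q)$ by Theorem 1(b). The integral of $G_t(q)$ over that part is at most $\xi$, because $G_t\le-\partial_tG_t$ almost everywhere. Thus $\int\omega\le145\xi$, and by (3.1) the first bracket in (3.8) is at most $145\xi^2$. The second is bounded in the same way, whence

$$(\Delta x,\Delta p)\ge-580\big((\Delta d)^2+R^2\|\Delta q\|^2\big). \tag{3.9}$$

To prove (c) and (d), let $\gamma$ be the root for $x$, and write $T=T_t(p)$ and $G=G_t(q)$.

*Case 1. $\gamma\le t_{k+1}$.* Here $m\le0$ and $d=G-m/128$, so (3.3) gives

$$d\ge0,\qquad\tau+128d\ge0. \tag{3.10}$$

If $y_j\le0$ for $j>k$, then by Theorem 1(d) replacing $q$ with $\Pi_kq$ does not decrease the maximand in (3.2). By uniqueness $q=\Pi_kq$.

*Case 2. $\gamma>t_{k+1}$.* Here $m\ge0$ and $t\ge t_{k+1}$. For $\delta>0$, subadditivity gives $T_t(p+\delta e_k)\le T-\delta z_k(t)$. The subgradient inequality in the direction $e_k$ therefore implies

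$$y_k-\eta q_k\le-T_+z_k(t)-m\alpha_k(t).$$

By Theorem 1(b), $T\ge(7+t)(G-m/128)-6G\ge G-m$. Thus $\alpha_k(t)q_k\le G\le T_++m$. Multiplying the displayed inequality by $\alpha_k(t)$ and using Theorem 1(c), we obtain

$$G\le T_++m\le16\sqrt N\,(y_k)_-. \tag{3.11}$$

If $y_k\ge0$, this forces $d=\tau=0$, and (3.10) holds again.

Suppose next that $q_j>0$. Then $T_t(p-\delta e_j)\le T+2\delta$ for small $\delta>0$, and the subgradient inequality in the direction $-e_j$ gives

$$-y_j<-y_j+\eta q_j\le2T_++m\sqrt N\le32N(y_k)_- .$$

Under the hypothesis of (d) this is impossible for $j>k$.

To prove (e), let $\tau\le0$ and $y\le0$, and put $d=-\tau/(79-\eta)$ and $\gamma=-128d$. The projection argument of Case 1, with $k=0$, shows that $p(x,\gamma)$ has $q=0$. Equation (3.3) then identifies its first coordinate as $d$. Hence $\gamma$ is a root and $\nabla W_0(x)=(d,0)$.

Finally set $W(\tau,y)=W_0(70\tau,y)$. This multiplies $d$ by $70$, turns (3.9) into (b) and (3.10) into (c), and gives the constants stated in (a) and (e). ∎

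In summary, the lock discloses the coordinates of $y$ one at a time, and the inequalities in (c) remain in force until every coordinate has been used. Its Lipschitz constant does not depend on $N$, and the loss in (b) grows only like $N\log N$.

**4. A chain of locks.** Let $S\ge1$ be an integer, and let $\nu>0$ satisfy

$$1160\,\nu R^2\le1. \tag{4.1}$$

Define $\rho\in(0,1)$ by $\rho^{-1}-\rho=\nu$, so that $\rho\ge e^{-\nu}$. Put $\hat W=W+\frac\nu2(\tau^2+\|y\|^2)$, and denote its gradient by $(D,Q)=(d+\nu\tau,\,q+\nu y)$. We have

$$(\Delta q,\Delta y)+\frac{\|\Delta q\|^2}{2\nu}=\frac{\|\Delta Q\|^2}{2\nu}-\frac\nu2\|\Delta y\|^2$$

and $(\Delta d)^2\le2(\Delta D)^2+2\nu^2(\Delta\tau)^2$. Theorem 2(b) and (4.1) therefore give

$$\Delta D\,\Delta\tau+\tfrac14(\Delta D)^2\ge\frac\nu2\big((\Delta\tau)^2+\|\Delta y\|^2\big)-\frac{\|\Delta Q\|^2}{2\nu}. \tag{4.2}$$

If $y_N\ge0$, Theorem 2(c) gives $D\ge(1-\nu/4)d\ge0$ and $\tau+D/2\ge0$. By Theorem 2(a) it follows that everywhere

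$$D\ge-L_0(y_N)_-,\qquad\tau+D/2\ge-L_0(y_N)_-. \tag{4.3}$$

The chain has as its variable $x$ a scalar $w$ together with, for $1\le i\le S$, scalars $b_i,\bar u_i,\bar v_i$ and a vector $y^i\in E^N$. Its dimension is $n_0=1+S(N+3)$. We also use auxiliary vectors $u,v\in E^S$. Write $v_0=\sqrt\nu\,w$ and $\tau_i=u_i-b_i-v_i/2$, and let

$$\Lambda=(1+\rho)v_0-\frac{v_0^2}2-\frac{\rho v_S^2}2+\sum_{i=1}^S\Big[\hat W(\tau_i,y^i)+b_i(v_i-v_{i-1})+\frac\nu2(b_i^2-v_i^2)\Big].$$

The gradient of $\Lambda$ has an absolute Lipschitz constant $L_1\ge L_0$. With $K=2L_1$ we form the saddle envelope, in the sense of [16],

$$f(x)=\min_{u\ge0}\max_{v\ge0}\Big\{\Lambda+\frac K2\|u-\bar u\|^2-\frac K2\|v-\bar v\|^2\Big\}. \tag{4.4}$$

The expression in braces is strongly convex in $u$ and strongly concave in $v$. Its saddle point is thus unique, and is a Lipschitz function of $x$ with an absolute constant. Hence $f$ is differentiable. With all quantities evaluated at the saddle point, its gradient $F$ has components

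$$F_w=\sqrt\nu\,(1+\rho-b_1-v_0),\qquad F_{b_i}=-D_i+v_i-v_{i-1}+\nu b_i,$$

$$F_{y^i}=Q^i,\qquad F_{\bar u_i}=K(\bar u_i-u_i),\qquad F_{\bar v_i}=K(v_i-\bar v_i). \tag{4.5}$$

The saddle problem separates over $i$. Put $g_i=-D_i/2+b_i-b_{i+1}-\nu v_i$, where $b_{S+1}$ stands for $\rho v_S$. The pair $u_i,v_i\ge0$ is determined by

$$D_i-F_{\bar u_i}\ge0,\qquad F_{\bar v_i}-g_i\ge0,\qquad u_i(D_i-F_{\bar u_i})=v_i(F_{\bar v_i}-g_i)=0. \tag{4.6}$$

DEFINITION. To each coordinate $x_\iota$ we assign a *level*, a *curvature* $\lambda_\iota$ and a *shift* $s_\iota$ as follows, where $H=96N$.

| coordinate | level | $\lambda_\iota$ | $s_\iota$ |
|---|---|---|---|
| $w$ | $0$ | $-\nu$ | $1$ |
| $b_i$ | $(i-1)(N+1)$ | $2\nu-c_0$ | $1$ |
| $y^i_j$ | $(i-1)(N+1)+j$ | $\nu$ | $-H^j$ |
| $\bar u_i$ | $i(N+1)$ | $K$ | $-H^{N+1}$ |
| $\bar v_i$ | $i(N+1)$ | $-K$ | $-H^{N+1}$ |

We put $\psi(x)=f(x)-\frac12\sum\lambda_\iota x_\iota^2$. Let $L_2$ be an absolute constant bounding both the Lipschitz constant of $F$ and all the $|\lambda_\iota|$.

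THEOREM 3. *Under condition (4.1) the function (4.4) has the following properties:*

(a) $f\in\mathcal F_{n_0}(\nu/27,L_2)$.

(b) $\|F(0)\|\le2\sqrt\nu$, *and the zero $x^\circ$ of $F$ has $b_i=\rho^{2i-1}$.*

(c) *Let $l\ge0$ be an integer and $\theta>0$. If $|x_\iota-\theta s_\iota|<\theta/2$ for all coordinates of level at least $l$, then $\partial\psi/\partial x_\iota=0$ for all coordinates of level greater than $l$.*

*Proof.* To prove (a) we need only the lower bound. In this part of the proof every variable and every component of $F$ denotes its difference at two points. Since $D_i-F_{\bar u_i}$ is complementary to $u_i$ at both points, (4.6) gives $u_iF_{\bar u_i}\ge u_iD_i$. Likewise $v_iF_{\bar v_i}\le v_ig_i$. Hence the quantity

$$B=-wF_w+(b,F_b)+(u,F_{\bar u})-(v,F_{\bar v})$$

satisfies

$$B\ge v_0^2+v_0b_1+\sum_i\big[D_i(\tau_i+v_i)+\nu(b_i^2+v_i^2)+v_ib_{i+1}-v_{i-1}b_i\big].$$

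The last two terms telescope to $\rho v_S^2-v_0b_1$.

By (4.5), $D_i=v_i-v_{i-1}+h_i$ with $h_i=\nu b_i-F_{b_i}$. Summation by parts gives

$$\sum_iD_iv_i=\frac{v_S^2-v_0^2}2+\sum_i\Big[\frac{(D_i-h_i)^2}2+h_iv_i\Big]\ge-\frac{v_0^2}2+\sum_i\Big[\frac{D_i^2}4-\frac{h_i^2}2+h_iv_i\Big].$$

The terms $D_i^2/4$ are those needed to apply (4.2) to each lock. Also,

$$h_i^2/2\le\nu^2b_i^2+F_{b_i}^2,\qquad h_iv_i\ge-\tfrac\nu2(b_i^2+v_i^2)-v_iF_{b_i}.$$

With $\Xi^2=w^2+\|b\|^2+\|v\|^2+\|\tau\|^2+\sum\|y^i\|^2$ we arrive at

$$\frac\nu4\,\Xi^2\le B+(v,F_b)+\|F_b\|^2+\frac{\|F_y\|^2}{2\nu}.$$

Since $u=\tau+b+v/2$, the vector $(w,b,y,u,v)$ has norm at most $2\Xi$. Thus $\nu\Xi^2/4\le3\Xi\|F\|+\|F\|^2/\nu$, which implies $\Xi\le13\|F\|/\nu$. By (4.5),

$$\|x\|\le2\Xi+\|F\|/K\le27\|F\|/\nu .$$

To prove (b), observe that at $x=0$ the saddle point is $u=v=0$. The only nonzero component of $F$ is then $F_w=\sqrt\nu(1+\rho)$. Next take

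$$w=\nu^{-1/2},\quad b_i=\rho^{2i-1},\quad\bar v_i=v_i=\rho^{2i},\quad\bar u_i=u_i=b_i+v_i/2,\quad y^i=0 .$$

Then $\tau_i=0$, so $D_i=0$ and $Q^i=0$. The definition of $\rho$ gives $g_i=0$ and $F_{b_i}=0$. Thus (4.6) holds and $F=0$.

To prove (c), note that $x_\iota/(\theta s_\iota)$ lies between $1/2$ and $3/2$ for every coordinate of level at least $l$. Call the $i$th lock *closed* if $i(N+1)>l$. For such a lock $y^i_N$ has level at least $l$. Hence $\bar u_i,\bar v_i\le y^i_N<0$, and $b_{i+1}>0$ if $i<S$. At $u_i=v_i=0$ we have, by (4.3),

$$D_i-F_{\bar u_i}=D_i-K\bar u_i\ge0,\qquad F_{\bar v_i}-g_i=-K\bar v_i+(\tau_i+D_i/2)+b_{i+1}\ge0 .$$

Thus $u_i=v_i=0$ for every closed lock, and the assertion follows for the coordinates $\bar u_i$ and $\bar v_i$.

If $b_i$ has level at least $l$, then lock $i$ is closed, $\tau_i=-b_i<0$ and $y^i<0$. Theorem 2(e) gives $Q^i=\nu y^i$ and $D_i=(c_0-\nu)b_i$. If the level of $b_i$ exceeds $l$, then lock $i-1$ is closed as well, and $F_{b_i}=(2\nu-c_0)b_i$.

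There remain the coordinates $y^i_j$ with $j>k$, in the event that $l=(i-1)(N+1)+k$ with $1\le k\le N$. For these $y^i_j\le-(H/3)|y^i_k|=-32N|y^i_k|$, and Theorem 2(d) gives $Q^i_j=\nu y^i_j$. ∎

**5. Computational requirements.** We now specify the methods to which the lower bound applies.

DEFINITION. A *local oracle* assigns an answer to each differentiable function $f$ and point $x$, in such a way that two functions agreeing near $x$ receive the same answer. A *method* generates points $x_0=0,x_1,x_2,\dots$, where $x_l$ is determined by a random seed and the answers at $x_0,\dots,x_{l-1}$. All these dependences are assumed measurable. A method that uses no seed is *deterministic*.

The method may know $\mu$, $L$ and $n$. No restriction is placed on its arithmetic, its storage, or the location of its points.

THEOREM 4. *There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, let $k\ge1$ be an integer, and let $0<\beta<1$. Then there are a dimension $n$ and a probability distribution on $\mathcal F_n(\mu,L)$ such that, for every method, with probability at least $1-\beta$,*

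$$\|F(x_l)\|\ge\mu\|x_l-x^*\|\ge\frac1{4000}\exp\Big(-\frac{Ck\log\kappa}{\kappa^2}\Big)\|F(0)\|>0,\qquad0\le l\le k. \tag{5.1}$$

*There is also a dimension $n\le Ck(k+\kappa^2)$ in which every deterministic method satisfies (5.1) for some member of $\mathcal F_n(\mu,L)$.*

*Proof.* Put $\nu=60L_2/\kappa$, and take $\kappa_0$ so large that $\nu\le1/1160$. After multiplying functions by a constant we may suppose that $\mu=\nu/30$ and $L=2L_2$. Let $N$ be the largest integer satisfying (4.1). Since $N+1\le\kappa$ and $N+1$ violates (4.1),

$$\frac{2\nu}{N+1}\le2320\,\nu^2(1+\log\kappa)\le\frac{C\log\kappa}{\kappa^2}. \tag{5.2}$$

Take the chain of § 4 with $S=i_0+\lceil1/\nu\rceil$, where $i_0=\lceil k/(N+1)\rceil$. The coordinates $b_i$ with $i>i_0$ have level at least $k$. By Theorem 3(b), their values at $x^\circ$ form a vector of norm

$$\Gamma\ge\nu^{-1/2}\rho^{2S}\ge\nu^{-1/2}\exp\Big(-3-\frac{2\nu k}{N+1}\Big). \tag{5.3}$$

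*Step 1. Hiding the coordinates.* Replace each coordinate $x_\iota$ by a block $X_\iota\in E^{n'}$, so that $n=n'n_0$. For unit vectors $U_\iota\in E^{n'}$, let $U:E^{n_0}\to E^n$ be the isometry $(Ux)_\iota=x_\iota U_\iota$. Put

$$P(X)=\tfrac12\sum_\iota\lambda_\iota\|X_\iota\|^2,\qquad f_U(X)=P(X)+\psi(U^TX).$$

This function is the orthogonal sum of $f$ and a quadratic form with eigenvalues $\lambda_\iota$. Hence $f_U\in\mathcal F_n(\nu/27,L_2)$, and its gradient $F_U$ vanishes at $X^\circ=Ux^\circ$. The function presented to the method is

$$\tilde f_U(X)=P(X)+\psi\big(U^TX+\theta(X)s\big),\qquad\theta(X)=\delta(1+\|X\|^2)^{1/2}, \tag{5.4}$$

where $s$ is the vector of shifts and $0<\delta\le1/\|s\|$.

With $Y(X)=X+\theta(X)Us$, the gradient of (5.4) is

$$\tilde F_U(X)=F_U(Y)-\theta(X)\nabla P(Us)+\big(s,\nabla\psi(U^TY)\big)\nabla\theta(X).$$

We have $\|\nabla\theta\|\le\delta$ and $\|\nabla^2\theta\|\le\delta(1+\|X\|^2)^{-1/2}$. The map $X\mapsto\nabla\psi(U^TY)$ has Lipschitz constant $O(1)$ and norm $O(1+\|X\|)$. Consequently the last two terms of $\tilde F_U$, as well as $Y(X)-X$, have Lipschitz constants $O(\delta\|s\|)$. Also $\|\tilde F_U(X)-F_U(X)\|=O(\|s\|\theta(X))$. All these constants are absolute.

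We may therefore fix $\delta$, independently of $n'$ and $U$, so small that

$$\tilde f_U\in\mathcal F_n(\nu/30,2L_2),\qquad\|\tilde F_U(0)\|\le3\sqrt\nu,\qquad\|X^*-X^\circ\|\le\Gamma/8. \tag{5.5}$$

Here $X^*$ is the zero of $\tilde F_U$, and the last inequality comes from $\|X^*-X^\circ\|\le30\|\tilde F_U(X^\circ)\|/\nu$. We also require $\delta\sqrt S(1+\|x^\circ\|)\le\min(1,\Gamma)/8$.

*Step 2. What one evaluation discloses.* Call $X$ *$l$-blind* if $|(U_\iota,X_\iota)|<\theta(X)/2$ for all $\iota$ of level at least $l$. This is an open condition on $X$. Let $f_U^{(l)}$ be obtained from (5.4) by replacing $(U_\iota,X_\iota)$ with zero for all $\iota$ of level greater than $l$.

If $X$ is $l$-blind, the two arguments of $\psi$ are joined by a segment on which Theorem 3(c) applies. Hence $\tilde f_U=f_U^{(l)}$ near every $l$-blind point.

Consider a fictitious run $X^0,X^1,\dots$ of the method, with the same seed, in which the answer at $X^l$ is the one for $f_U^{(l)}$. The point $X^l$ depends only on the seed and on the $U_\iota$ of level less than $l$. If $X^l$ is $l$-blind for each $l\le k$, then by induction these are also the points of the true run on $\tilde f_U$.

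Choose the $U_\iota$ independently and uniformly on the unit sphere. If $\iota$ has level at least $l$, then given $X^l$ the mean square of $(U_\iota,X^l_\iota)$ is $\|X^l_\iota\|^2/n'$. By Chebyshev's inequality, the probability that some $X^l$ with $l\le k$ fails to be $l$-blind is at most

$$\frac{4(k+1)n_0}{n'\delta^2}.$$

This is at most $\beta$ when $n'$ is large.

For a deterministic method take instead $n'=k+1$. Choose each $U_\iota$ of level $l$, in order of level, orthogonal to the blocks $X^1_\iota,\dots,X_\iota^{\min(l,k)}$. Then every $X^l$ with $l\le k$ is $l$-blind. Since $n_0=O(k+\kappa^2)$, the dimension is as stated.

*Step 3. The error.* Let $X$ be $l$-blind for some $l\le k$. Comparing the coordinates $b_i$, $i>i_0$, of $U^TX$ and $x^\circ$ gives

$$\|X-X^\circ\|\ge\Gamma-\sqrt S\,\theta(X)\ge\Gamma-\delta\sqrt S\,\big(1+\|x^\circ\|+\|X-X^\circ\|\big).$$

Thus $\|X-X^\circ\|\ge7\Gamma/9$, and $\|X-X^*\|\ge\Gamma/2$ by (5.5). In particular $X^*\ne0$. By (5.3) and (5.5),

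$$\frac\nu{30}\|X-X^*\|\ge\frac{\|\tilde F_U(0)\|}{180e^3}\exp\Big(-\frac{2\nu k}{N+1}\Big).$$

Together with (5.2) this proves (5.1). ∎

THEOREM 5. *Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le4000^{-2}$. Let $k(\kappa,\varepsilon)$ be the least $k$ such that, in every dimension $n$, some method attains $\min_{l\le k}\|F(x_l)\|\le\varepsilon\|F(0)\|$ with probability at least $1/2$ for each $f\in\mathcal F_n(\mu,L)$. Then, with absolute constants $c',C'>0$,*

$$c'\,\frac{\kappa^2}{\log\kappa}\log\frac1\varepsilon\le k(\kappa,\varepsilon)\le C'\kappa^2\log\frac1\varepsilon .$$

*Proof.* The upper bound is the result (1.4) of [8], [9]. For the lower bound, apply Theorem 4 with $\beta=1/3$. With positive probability the method succeeds and (5.1) holds. Hence $Ck\log\kappa/\kappa^2\ge\log(1/(4000\varepsilon))\ge\frac12\log(1/\varepsilon)$. ∎

Since $\|F(0)\|\ge\mu\|x^*\|$, the same lower bound holds for reducing the error $\|x-x^*\|$ by the factor $\varepsilon$.

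**6. Application to nonlinear conjugate residual methods.** The three procedures of [1, § 5] use, respectively, the Jacobian, differences of residuals, and line searches. Each is a method in the sense of § 5, provided that every trial point of a line search is counted. This remains so under any rule for restarting or for leaving a singular point. None of them can therefore retain the order $\kappa\log(1/\varepsilon)$ throughout $\mathcal F_n(\mu,L)$ independently of $n$. On this class the simple alternation of descent and ascent steps in [9] is within a factor $O(\log\kappa)$ of the best possible.

Two remarks delimit the result. The first concerns the examples. They are not claimed to be Lagrangians of constrained problems, and they do not exclude faster methods under a bound on the variation of $F'$. Their dimension is polynomial in $\kappa$ and $k$ for deterministic methods. For randomized methods our proof requires a dimension exponential in $\kappa$, because of the size of the shifts.

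The second concerns the remaining factor $\log\kappa$. It enters only through the harmonic sum (2.1). A lock satisfying Theorem 2 with a constant times $N$ in place of $R^2$ would remove it. We have not determined whether such a lock exists.

## REFERENCES

[1] D. G. Luenberger, *The conjugate residual method for constrained minimization problems*, SIAM J. Numer. Anal., 7 (1970), pp. 390–398.

[2] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, Philadelphia, 1997.

[3] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[4] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[5] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[6] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math., 60 (1995), pp. 237–252.

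[7] D. Li and M. Fukushima, *A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations*, SIAM J. Numer. Anal., 37 (1999), pp. 152–172.

[8] H. Su, L. Zhang and J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946, 2026.

[9] ———, *Descent–ascent structure of uniform nondegeneracy*, arXiv:2610.06115, 2026.

[10] P. Yue, C. Fang and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*, Proc. 36th Conference on Learning Theory, 2023.

[11] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.

[12] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[13] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, 29, 2016.

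[14] H. Li, Y. Tian, J. Zhang and A. Jadbabaie, *Complexity lower bounds for nonconvex-strongly-concave min-max optimization*, Advances in Neural Information Processing Systems, 34, 2021.

[15] P. L. Combettes and T. Pennanen, *Proximal methods for cohypomonotone operators*, SIAM J. Control Optim., 43 (2004), pp. 731–742.

[16] H. Attouch and R. J.-B. Wets, *A convergence theory for saddle functions*, Trans. Amer. Math. Soc., 280 (1983), pp. 1–41.
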